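# Limiting Distributions of Kernel Regression Estimators: A Proof by Counting Weights

Claude

*Autonomous unpublished manuscript*

## Summary

Let $Y_i=g(x_i)+e_i$, where the errors are i.i.d. with mean zero and finite positive variance, and the design points fill $[0,1]$ with spacings of exact order $n^{-1}$. A short proof is given of the theorem of Cheng and Lin (1979) that their estimator $g_{1n}$ and Clark's estimator $g_{2n}$, centered at their means and standardized, are asymptotically normal at interior points when the bandwidth satisfies $a_n\to0$ and $na_n\to\infty$. The proof counts the nonzero weights instead of approximating moments, and it treats both estimators at once. The kernel may be any bounded density with compact support. The original assumptions of a Lipschitz kernel, a third moment and, for $g_{2n}$, equal spacing are not needed. The same weight bounds are applied to the isotonic estimator on a coarse grid. There the original limit statement needs a further condition on the position of the grid, and a corrected version is proved.

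*AMS subject classifications:* Primary 62E20; Secondary 62G08.

*Key Words and Phrases:* Asymptotic normality; Cauchy–Schwarz inequality; fixed design; isotonic estimator; kernel weights.

## 1. Introduction

Suppose that an unknown function $g$ on $[0,1]$ is observed through

$$Y_i=g(x_i)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

at nonrandom points $0=x_0<x_1<\dots<x_n\le1$ that depend on $n$. The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. The kernel $k$ is a probability density vanishing outside $[-L,L]$, and the bandwidths $a_n>0$ tend to $0$. We also assume that $x_n\to1$. This is tacit in Cheng and Lin (1979), and without it the estimators can vanish identically on part of $(0,1)$.

Benedetti (1977) proved asymptotic normality for the estimator of Priestley and Chao (1972). Cheng and Lin (1979, Theorem 2.2) did so for their own estimator, which is of the type studied by Gasser and Müller (1979), and for that of Clark (1977). They approximate second and third moments by integrals of $k^2$ and $k^3$, and they handle Clark's estimator by a further expansion. Central limit theorems for general linear smoothers, as in Georgiev (1988) and Müller (1988), assume that the individual weights are negligible relative to the standard deviation. Checking this assumption is the substance of the problem, and it is customarily done by evaluating the variance asymptotically.

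Section 2 dispenses with that evaluation. The weights sum to one, each is $O(1/(na_n))$, and only $O(na_n)$ of them are nonzero. These facts can be read off from the definitions, and they suffice. The two tools used are classical. One is the maximal-weight criterion for normality (see Hájek and Šidák, 1967), whose short proof is included. The other is the Cauchy–Schwarz bound on a variance in terms of the number of nonzero weights, which is used for regression trees, for example, by Friedberg et al. (2018). The contribution here is to show that they replace all the moment approximations. Section 3 treats the isotonic estimator and is not needed for the main theorem.

We write the two estimators in a common form. On $[0,x_n]$, let $\widetilde Y_1$ be the step function equal to $Y_i$ on $(x_{i-1},x_i]$. Let $\widetilde Y_2$ be the polygon through the points $(x_i,Y_i)$, extended by the constant $Y_1$ on $[0,x_1]$. The estimators of Cheng and Lin ($\nu=1$) and of Clark ($\nu=2$) are

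$$g_{\nu n}(t)=\int_0^{x_n}\widetilde Y_\nu(z)\,a_n^{-1}k\Big(\frac{t-z}{a_n}\Big)\,dz.\tag{1.2}$$

The treatment of the ends of the interval has no effect at interior points once $n$ is large. The Priestley–Chao estimator is

$$g_{3n}(t)=\sum_{i=1}^nY_i\,(x_i-x_{i-1})\,a_n^{-1}k\Big(\frac{t-x_i}{a_n}\Big).\tag{1.3}$$

Given a grid $0<a\le t_{n1}<\dots<t_{nN}\le b<1$ and a positive weight function $w$, the isotonic estimator is

$$g_n^{**}(x)=\max_{s\le i}\ \min_{s'\ge i}\ \frac{\sum_{j=s}^{s'}w(t_{nj})\,g_{1n}(t_{nj})}{\sum_{j=s}^{s'}w(t_{nj})},\qquad x\in[t_{ni},t_{n,i+1}).\tag{1.4}$$

Throughout, $m=na_n$, $\|k\|=\sup k$, and $\Phi$ is the standard normal distribution function.

## 2. Limiting distributions of $g_{1n}$ and $g_{2n}$

Theorem 2.2 of Cheng and Lin asserts (2.1) below with $t_n=x$. It assumes condition (ii), $k\in\mathrm{Lip}(\beta)$, $E|e_1|^3<\infty$ and, for $\nu=2$, equal spacing. A Lipschitz kernel with compact support is bounded, so the following theorem contains theirs.

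**Theorem 2.1.** *Suppose that*

*(i) $k$ is bounded; and*

*(ii) there are constants $0<\Delta_1\le\Delta_2$ with $\Delta_1/n\le x_i-x_{i-1}\le\Delta_2/n$ for all $i$, and $na_n\to\infty$.*

*Let $t_n\to x\in(0,1)$. Then, for $\nu=1,2$,*

$$S_n=\frac{g_{\nu n}(t_n)-Eg_{\nu n}(t_n)}{[\operatorname{Var}g_{\nu n}(t_n)]^{1/2}}\xrightarrow{L}N(0,1).\tag{2.1}$$

*If also $\gamma=E|e_1|^3<\infty$, then $\sup_y|P(S_n\le y)-\Phi(y)|=O((na_n)^{-1/2})$.*

**Proof.** For either $\nu$, the value $\widetilde Y_\nu(z)$ is a convex combination of those $Y_i$ with $|x_i-z|\le\Delta_2/n$. Thus the coefficient of $Y_i$, as a function of $z$, lies in $[0,1]$ and vanishes farther than $\Delta_2/n$ from $x_i$. Integrating in (1.2) gives $g_{\nu n}(t)=\sum_ip_i(t)Y_i$, where

$$0\le p_i(t)\le\frac{2\Delta_2\|k\|}{m},\qquad p_i(t)=0\ \text{ unless }\ |x_i-t|\le\rho_n:=La_n+\frac{\Delta_2}{n},\tag{2.2}$$

and

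$$\sum_ip_i(t)\le1,\quad\text{with equality if }[t-La_n,\,t+La_n]\subset[0,x_n].\tag{2.3}$$

Put $p_i=p_i(t_n)$, and take $n$ so large that equality holds in (2.3). The design points are at least $\Delta_1/n$ apart, so at most $M=1+2n\rho_n/\Delta_1=O(m)$ of the $p_i$ are nonzero. By the Cauchy–Schwarz inequality,

$$1=\Big(\sum_ip_i\Big)^2\le M\sum_ip_i^2.\tag{2.4}$$

Now $S_n=\sum_ib_ie_i/\sigma$, where $b_i=p_i/(\sum_jp_j^2)^{1/2}$. By (2.2) and (2.4),

$$\sum_ib_i^2=1,\qquad\max_ib_i\le M^{1/2}\max_ip_i=O(m^{-1/2})\to0.\tag{2.5}$$

The characteristic function $\psi$ of $e_1/\sigma$ satisfies $\psi(u)-e^{-u^2/2}=o(u^2)$ as $u\to0$. Comparing the two products below factor by factor, we get for each fixed $u$

$$\Big|\prod_i\psi(b_iu)-\prod_ie^{-b_i^2u^2/2}\Big|\le\sum_i\big|\psi(b_iu)-e^{-b_i^2u^2/2}\big|=o(1)\sum_ib_i^2\to0.$$

That is, the characteristic function of $S_n$ tends to $e^{-u^2/2}$, which proves (2.1).

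For the rate we use the Berry–Esseen inequality (Feller, 1971, Section XVI.5): if the $X_i$ are independent and centered with $\sum EX_i^2=1$, then $\sup_y|P(\sum X_i\le y)-\Phi(y)|\le6\sum E|X_i|^3$. For $X_i=b_ie_i/\sigma$, (2.5) bounds the right side by $6\gamma\sigma^{-3}\max_ib_i=O(m^{-1/2})$. $\square$

**Remarks.** (1) If $k$ is also Riemann integrable, the theorem holds for $g_{3n}$. Its weights obey (2.2), and their total is a Riemann sum tending to $\int k=1$. The only change is that the left side of (2.4) becomes $1+o(1)$. For compactly supported kernels this recovers Benedetti's normality result.

(2) By (2.2), the estimates at finitely many distinct fixed points of $(0,1)$ eventually use disjoint sets of observations. Their standardized values therefore converge jointly to independent standard normal variables.

## 3. Limiting distribution of the isotonic estimator

Fix $x\in[a,b]$. Suppose that $x\in[t_{ni},t_{n,i+1})$ for some $i=i(n)$, and that $\tau_n=t_{ni}\to x$. Set

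$$h_n=\min_j\,(t_{n,j+1}-t_{nj}),\qquad d_n=m^{1/2}(x-\tau_n).$$

Theorem 3.1 of Cheng and Lin asserts a standard normal limit for

$$\widehat T_n=\frac{m^{1/2}[g_n^{**}(x)-g(x)]}{\hat\sigma_n\,(\int k^2)^{1/2}},\qquad\hat\sigma_n^2=n^{-1}\sum_{l=1}^n[Y_l-g_{1n}(x_l)]^2.$$

This normalization is the one for the design $x_l=l/n$. The consistency of $\hat\sigma_n$ requires some regularity of $g$ on all of $[0,1]$, and their Remark (2) takes $g$ to be Lipschitz. Even under these conditions, the assertion can fail, because $g_n^{**}$ is constant on $[\tau_n,x]$ while $g$ is not. The next theorem identifies the missing condition.

As in Cheng and Lin, who follow Barlow and van Zwet (1969), the plan is to show that isotonization rarely changes the value at $\tau_n$. Chebyshev's inequality takes the place of their normal approximations. Westling, van der Laan and Carone (2020) also control isotonization through violations of order, in the opposite regime of fine grids.

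**Theorem 3.1.** *In addition to (i) and (ii), suppose that*

*(iii) $g$ is differentiable with $g'\ge0$ at every point of $[a,b]$, and $g'\ge\varepsilon>0$ in a neighborhood of $x$; and*

*(iv) $na_n^3\to0$ and $mh_n^2\to\infty$.*

*Then, for any positive weight function $w$,*

$$P[g_n^{**}(x)\ne g_{1n}(\tau_n)]=O\big(1/(mh_n^2)\big),\tag{3.1}$$

*and*

$$T_n=\frac{g_n^{**}(x)-g(x)}{[\operatorname{Var}g_{1n}(\tau_n)]^{1/2}}\xrightarrow{L}N(0,1)\quad\text{if and only if}\quad d_n\to0.\tag{3.2}$$

*If, moreover, $x_l=l/n$ for all $l$, and $k$ and $g$ are Riemann integrable, then (3.2) also holds with $\widehat T_n$ in place of $T_n$.*

**Proof.** Write $Z_j=g_{1n}(t_{nj})$ and take $n$ large. By (2.2)–(2.4), $EZ_j$ is a convex combination of values $g(u)$ with $|u-t_{nj}|\le\rho_n$, and

$$C_1/m\le\operatorname{Var}Z_j\le C_2/m\tag{3.3}$$

for positive constants independent of $j$ and $n$. By (ii) and (iv), $\rho_n=o(m^{-1/2})$, and hence $\rho_n=o(h_n)$.

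Choose $\eta>0$ so that $g'\ge\varepsilon$ on $[x-2\eta,x+2\eta]\subset(0,1)$. Enlarge $[a,b]$, if necessary, to contain this interval. With $\kappa=\varepsilon\eta/2$ and $n$ large,

$$\frac{g(u)-g(v)}{u-v}\ge\kappa\qquad\text{if }|v-x|\le\eta,\quad u\in[a-\rho_n,b+\rho_n],\quad u\ne v.\tag{3.4}$$

For $|u-x|\le2\eta$ this follows from the mean value theorem. For $u>x+2\eta$, monotonicity on $[a,b]$ and continuity at $b$ give $g(u)\ge g(x+2\eta)-\kappa\ge g(v)+\kappa$, while $0<u-v\le1$. The case $u<x-2\eta$ is symmetric.

For $j\ne i$, let $D_j=\operatorname{sign}(j-i)(Z_j-Z_i)$. By (3.4),

$$ED_j\ge\kappa\,(|j-i|h_n-2\rho_n)\ge\kappa|j-i|h_n/2.$$

Also $\operatorname{Var}D_j\le4C_2/m$. Chebyshev's inequality gives

$$P[D_j<0\text{ for some }j\ne i]\le\frac{16C_2}{\kappa^2mh_n^2}\sum_{j\ne i}\frac1{(j-i)^2}=O\Big(\frac1{mh_n^2}\Big).$$

Outside this event, every average in (1.4) that ends at $i$ is at most $Z_i$, and every average that starts at $i$ is at least $Z_i$. Taking $s'=i$ shows that $g_n^{**}(x)\le Z_i$, and taking $s=i$ gives the reverse inequality. This proves (3.1).

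By (3.1) and Theorem 2.1 with $t_n=\tau_n$,

$$T_n+\beta_n\xrightarrow{L}N(0,1),\qquad\text{where }\ \beta_n=\frac{g(x)-EZ_i}{(\operatorname{Var}Z_i)^{1/2}}.$$

The $\beta_n$ are nonrandom, so $T_n$ has a standard normal limit exactly when $\beta_n\to0$. Differentiability at $x$ gives

$$g(x)-EZ_i=[g'(x)+o(1)](x-\tau_n)+O(\rho_n).$$

Since $g'(x)>0$ and $m^{1/2}\rho_n\to0$, (3.3) shows that $\beta_n\to0$ exactly when $d_n\to0$. This proves (3.2).

For the last assertion, Slutsky's theorem reduces the task to showing that $m\operatorname{Var}Z_i\to\sigma^2\int k^2$ and that $\hat\sigma_n\to\sigma$ in probability. When $x_l=l/n$, the numbers $mp_l(\tau_n)$ are the averages of $k$ over consecutive intervals of length $1/m$ that cover $[-L,L]$. Hence $m\sum_lp_l(\tau_n)^2$ lies between the corresponding lower and upper sums of $k^2$. This gives the first limit.

Next put $R_l=g(x_l)-g_{1n}(x_l)$. By (2.2) and (2.3), $\operatorname{Var}R_l=O(1/m)$ uniformly in $l$. The functions $u\mapsto ER_{\lceil nu\rceil}$ are bounded by $2\sup|g|$. They tend to $0$ at every continuity point of $g$ in $(0,1)$, and so almost everywhere. By bounded convergence, $n^{-1}\sum_lER_l^2\to0$. Finally,

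$$\Big|\hat\sigma_n-\Big(n^{-1}\sum_le_l^2\Big)^{1/2}\Big|\le\Big(n^{-1}\sum_lR_l^2\Big)^{1/2},$$

and the law of large numbers gives the second limit. $\square$

**Remarks.** (1) The condition $d_n\to0$ holds whenever $x$ is a point of every grid.

(2) The condition does not follow from the assumptions of Cheng and Lin. We read their grid as the multiples of $h_n=cn^{-r}$ that lie in $[a,b]$. Their rate condition implies (iv), and hence $r<1/2$. For any $x\in(a,b)$, the ratio $x/h_n$ then tends to infinity with increments tending to zero, so its fractional part is at least $1/2$ infinitely often. Along those $n$ we have $d_n\ge m^{1/2}h_n/2\to\infty$.

For a concrete case, take $g(t)=t$, normal errors, the triangular kernel, $w=1$, $x_l=l/n$, $a_n=n^{-1/2}$ and $h_n=n^{-1/10}$. Their hypotheses hold, but $\widehat T_n$ has no standard normal limit at any $x\in(a,b)$. The isotonic theorem in the 1979 report is therefore false as stated, and Theorem 3.1 above is a corrected form of it.

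## References

Barlow, R. E. and van Zwet, W. R. (1969). Asymptotic properties of isotonic estimators for the generalized failure rate function. Operations Research Center reports, University of California, Berkeley.

Benedetti, J. K. (1977). On the nonparametric estimation of regression functions. *J. Roy. Statist. Soc. Ser. B* **39**, 248–253.

Cheng, K.-F. and Lin, P.-E. (1979). Nonparametric estimation of a regression function: limiting distribution. FSU Statistics Report M518, ONR Technical Report 148, Florida State University.

Clark, R. M. (1977). Non-parametric estimation of a smooth regression function. *J. Roy. Statist. Soc. Ser. B* **39**, 107–113.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Friedberg, R., Tibshirani, J., Athey, S. and Wager, S. (2018). Local linear forests. arXiv:1807.11408.

Gasser, T. and Müller, H.-G. (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*, 23–68. Springer, Berlin.

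Georgiev, A. A. (1988). Consistent nonparametric multiple regression: the fixed design case. *J. Multivariate Anal.* **25**, 100–110.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press, New York.

Müller, H.-G. (1988). *Nonparametric Regression Analysis of Longitudinal Data*. Springer, New York.

Priestley, M. B. and Chao, M. T. (1972). Non-parametric function fitting. *J. Roy. Statist. Soc. Ser. B* **34**, 385–392.

Westling, T., van der Laan, M. J. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Statist.* **14**, 3032–3069.
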